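\documentclass{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}

\numberwithin{equation}{section}

\title[Concentration of Small Optimal Resources]{A Short Proof of the Concentration of Small Optimal Resources in a One-Dimensional Logistic Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the logistic diffusion model with dispersal rate \(\mu\) on a bounded interval \(\Omega\), under Neumann boundary conditions. The problem is to maximize the total equilibrium population among resources \(0 \leq m \leq 1\) of prescribed mean \(m_0 \in (0,1)\). Heo and Lee showed that, for sufficiently small \(m_0\), an optimal resource is the characteristic function of an interval at one end of \(\Omega\). We give a short proof that compares an arbitrary resource directly with this one, using a variance inequality and a Lipschitz estimate for the logarithmic derivative of the population. The proof applies whenever \(m_0|\Omega|^2 \leq \mu/16\), so it also covers the one-dimensional large-dispersal theorem of Mazari, Nadin, and Privat. Separately, we shorten the proof of Heo and Lee's block decomposition theorem for resources of bounded variation.
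\end{abstract}
\maketitle

\section{Introduction}

\noindent\textit{1.1.\ Problem Statement}
\smallskip

Let \(\Omega = (0, |\Omega|)\) be a bounded interval. A species with dispersal rate \(\mu > 0\), living on a resource \(m \in L^\infty(\Omega)\), is at equilibrium when its density \(\theta\) satisfies
\begin{equation}\label{equilibrium}
    \begin{cases}
        \mu \theta'' + \theta(m - \theta) = 0 & \textnormal{in } \Omega,
        \\
        \theta' = 0 & \textnormal{on } \partial\Omega,
        \\
        \theta \geq 0, \ \theta \not\equiv 0.
    \end{cases}
\end{equation}
The only result about this model that we use without proof is its well-posedness, which goes back to Cantrell and Cosner \cite{CC91}; see also \cite[Section 1.1]{MNP20}.

\begin{oldthm}\label{wellposed}
    Let \(\mu > 0\) and \(m \in L^\infty(\Omega)\) with \(\int_\Omega m > 0\). Then \eqref{equilibrium} has exactly one weak solution \(\theta_{m,\mu}\). It is positive on \(\bar\Omega\) and belongs to \(W^{2,\infty}(\Omega)\).
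\end{oldthm}

Write \(F_\mu(m) := \int_\Omega \theta_{m,\mu}\) for the total population. Given \(m_0 \in (0,1)\), the problem raised by Lou \cite{L08} is
\begin{equation}\label{opt}
    \sup_{m \in \mathcal{M}(\Omega)} F_\mu(m),
\end{equation}
where
\[
    \mathcal{M}(\Omega) := \left\{ m \in L^\infty(\Omega) : 0 \leq m \leq 1, \ \int_\Omega m = m_0|\Omega| \right\}.
\]
A maximizer is called an optimal control. Resources that agree almost everywhere are identified.

Dividing \eqref{equilibrium} by \(\theta = \theta_{m,\mu}\) and integrating by parts gives Lou's identity \cite{L06},
\begin{equation}\label{lou}
    F_\mu(m) = \int_\Omega m + \mu \int_\Omega \left( \frac{\theta'}{\theta} \right)^2 .
\end{equation}
Hence \(F_\mu \geq m_0|\Omega|\) on \(\mathcal{M}(\Omega)\). Bai, He, and Li \cite{BHL16} obtained the upper bound \(3m_0|\Omega|\). Mazari, Nadin, and Privat showed that optimal controls are characteristic functions \cite{MNP21}, and identified them for large dispersal rates \cite[Theorem 3]{MNP20}.

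\begin{oldthm}\label{large}
    Let \(\Omega = (0,1)\) and fix \(m_0 \in (0,1)\). There is \(\hat\mu > 0\) such that, for \(\mu \geq \hat\mu\), every optimal control of \eqref{opt} is \(\chi_{(0,m_0)}\) or \(\chi_{(1-m_0,1)}\).
\end{oldthm}

The dependence of \(\hat\mu\) on \(m_0\) is not specified, so this statement does not cover a fixed \(\mu\) with small \(m_0\). That case was treated by Heo and Lee \cite{HL25}. Some restriction on the parameters is necessary, because optimal controls fragment as \(\mu \to 0\) \cite{MRB21}.

\medskip
\noindent\textit{1.2.\ Main Results}
\smallskip

We give short proofs of both theorems of \cite{HL25}. We call \(m\) a \emph{single step} on \((c,d)\) if it coincides there with \(\chi_{(c,c')}\) or \(\chi_{(c',d)}\) for some \(c' \in (c,d)\). As in \cite{HL25}, \(m\) is \emph{block decomposable} if there are zeros \(0 = x_0 < x_1 < \cdots < x_n = |\Omega|\) of \(\theta_{m,\mu}'\) such that \(m\) is a single step on every \((x_i, x_{i+1})\).

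\begin{theorem}[Block decomposition]\label{block}
    Let \(\mu > 0\), and suppose that \(m \in \mathcal{M}(\Omega) \cap BV(\Omega)\) is not block decomposable. Then there is \(\hat m \in BV(\Omega)\) with
    \begin{equation}\label{cheaper}
        0 \leq \hat m \leq 1, \qquad 0 < \int_\Omega \hat m < \int_\Omega m, \qquad F_\mu(\hat m) = F_\mu(m),
    \end{equation}
    and \(m\) is not an optimal control of \eqref{opt}.
\end{theorem}

This is \cite[Theorem 1]{HL25}, where \(\hat m\) is constructed when \(m\) is a characteristic function. Nadin \cite[Theorem 1.1]{N21} had found the same block structure for nonconstant maximizers of the penalized functional \(F_\mu(m) - c\int_\Omega m\) with \(1 < c < 3\). Our proof keeps the competitor of Heo and Lee, and uses \eqref{lou} in place of their deformation of phase curves.

The main result is the following.

\begin{theorem}[Optimal control with small resource]\label{optimal}
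    Let \(m_0 \in (0,1)\) and \(\mu > 0\) satisfy
    \begin{equation}\label{small}
        m_0 |\Omega|^2 \leq \frac{\mu}{16},
    \end{equation}
    and put \(b = m_0|\Omega|\). Then \eqref{opt} has exactly two optimal controls, namely \(\chi_{(0,b)}\) and \(\chi_{(|\Omega|-b,|\Omega|)}\).
\end{theorem}

Heo and Lee \cite[Theorem 2]{HL25} obtain this conclusion for \(m_0\) below an unspecified threshold \(m_1(|\Omega|,\mu) \in (0,1)\). Theorem \ref{optimal} gives their result with \(m_1 = \min\{1/2, \mu/(16|\Omega|^2)\}\), and gives Theorem \ref{large} with \(\hat\mu = 16m_0\). We do not claim that the constant \(16\) is sharp.

The proof in \cite{HL25} decomposes a resource into blocks and expands the contribution of each block in a double power series. It then merges the blocks, and reaches general resources by approximation. None of these steps is needed here. We also use no adjoint equation, and no prior knowledge that optimal controls exist or are characteristic functions.

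The idea is as follows. For \(\Omega = (0,1)\), identity \eqref{lou} asks us to maximize \(\int w^2\), where \(w = -\mu\theta'/\theta\). Under \eqref{small}, \(w\) is close to \(g(x) = \int_0^x (m - m_0)\). Up to a constant factor, \(\int g^2\) is the limiting functional of \cite{MNP20}, and the plan of solving the limiting problem first comes from that paper; see also \cite{BGP26} for Gompertz growth. The simplification lies in the return to the nonlinear problem. As \(g\) moves away from the two candidates, \(\int g^2\) drops at least \emph{linearly} in the \(L^1\) distance. The error \(w - g\) is a \emph{Lipschitz} function of \(g\) for the same distance, with a small constant, so it cannot make up for the loss.

Section \ref{secblock} proves Theorem \ref{block}. Section \ref{secsmall} proves Theorem \ref{optimal} and does not depend on Section \ref{secblock}.

\section{Block Decomposition}\label{secblock}

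This section is devoted to Theorem \ref{block}. We begin with the standard comparison principle.

\begin{lemma}\label{comparison}
    Let \(m, \tilde m \in L^\infty(\Omega)\) satisfy \(\int_\Omega m > 0\), \(m \leq \tilde m\), and \(m \not\equiv \tilde m\). Then \(\theta_{m,\mu} < \theta_{\tilde m,\mu}\) on \(\bar\Omega\). In particular, \(0 < \theta_{m,\mu} < 1\) on \(\bar\Omega\) for \(m \in \mathcal{M}(\Omega)\).
\end{lemma}

\begin{proof}
    Call the two solutions \(\theta\) and \(\tilde\theta\). The function \(z = \theta/\tilde\theta - 1\) satisfies \(z' = 0\) on \(\partial\Omega\) and
    \[
        \mu(\tilde\theta^2 z')' - \theta\tilde\theta^2 z = \theta\tilde\theta(\tilde m - m) \geq 0 .
    \]
    If \(\max z \geq 0\), the strong maximum principle and the Hopf lemma make \(z\) a nonnegative constant. The equation then forces \(m = \tilde m\), which is excluded. For the last assertion, take \(\tilde m \equiv 1\).
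\end{proof}

The next lemma describes two situations in which the same total population can be supported by less resource.

\begin{lemma}\label{replace}
    Let \(m \in \mathcal{M}(\Omega) \cap BV(\Omega)\) and \(\theta = \theta_{m,\mu}\). Suppose that, for some interval \((c,d) \subset \Omega\), one of the following holds.
    \begin{enumerate}
        \item[(i)] \(\theta\) is constant on \((c,d)\).
        \item[(ii)] \((c,d)\) is a component of \(\{\theta' \neq 0\}\) on which \(m\) is not a single step.
    \end{enumerate}
    Then some \(\hat m \in BV(\Omega)\) satisfies \eqref{cheaper}.
\end{lemma}

\begin{proof}
    We will modify \(\theta\) on \((c,d)\) to get a positive \(\hat\theta \in W^{2,\infty}(\Omega)\), with \(\hat\theta' = 0\) on \(\partial\Omega\), such that \(\hat m := \hat\theta - \mu\hat\theta''/\hat\theta\) has bounded variation, takes values in \([0,1]\), and
    \begin{equation}\label{goal}
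        \int_c^d \hat\theta = \int_c^d \theta,
        \qquad
        \int_c^d \bigg( \frac{\hat\theta'}{\hat\theta} \bigg)^2 > \int_c^d \bigg( \frac{\theta'}{\theta} \bigg)^2 .
    \end{equation}
    This suffices. Indeed, \(\int_\Omega \hat m\hat\theta = \int_\Omega \hat\theta^2\) shows that \(\hat m \not\equiv 0\), so \(\hat\theta = \theta_{\hat m,\mu}\) by Theorem \ref{wellposed}, and \eqref{lou} gives \eqref{cheaper}.

    In case (i), \(m = \theta\) is a constant in \((0,1)\) on \((c,d)\). Take \(\hat\theta = \theta + t\varphi\), where \(\varphi \in C_c^\infty(c,d)\) is nonzero with mean zero and \(t > 0\) is small.

    In case (ii), we may assume by reflection that \(\theta' > 0\) on \((c,d)\). Put \(\alpha = \theta(c)\) and \(\beta = \theta(d)\), and define \(P\) on \([\alpha,\beta]\) by \(\theta' = P(\theta)\). We have \(\mu((\theta')^2)' = 2\theta(\theta - m)\theta'\) and \(\theta'(c) = \theta'(d) = 0\). Integrating from \(c\) with \(m \geq 0\), and from \(d\) with \(m \leq 1\), we find \(P \leq Q\), where \(Q \geq 0\) is given by
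    \begin{equation}\label{fastest}
        \mu Q(s)^2 = \min\left\{ \int_\alpha^s 2t^2\,dt, \ \int_s^\beta 2t(1-t)\,dt \right\}.
    \end{equation}
    Hence \(\ell := \int_\alpha^\beta ds/Q \leq \int_\alpha^\beta ds/P = d - c\).

    Let \(\Theta : [0,\ell] \to [\alpha,\beta]\) be the inverse of \(s \mapsto \int_\alpha^s dt/Q\), extended by \(\alpha\) on the left and by \(\beta\) on the right. Then \(\Theta \in C^1(\mathbb{R})\) and \(\Theta' = Q(\Theta)\). The two integrals in \eqref{fastest} cross exactly once. Differentiating \eqref{fastest} shows that \(\Theta - \mu\Theta''/\Theta\) takes the values \(\alpha, 0, 1, \beta\) on four consecutive intervals. In particular \(P \not\equiv Q\), since otherwise \(\theta = \Theta(\cdot - c)\) on \((c,d)\) and \(m\) would be a single step there.

    Integrating \(1/Q \leq 1/P\) over \((\alpha,\theta(x))\) and over \((\theta(x),\beta)\) gives
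    \[
        \Theta(x - d + \ell) \leq \theta(x) \leq \Theta(x - c) \quad \text{for } x \in (c,d).
    \]
    By continuity, there is \(\tau \in [c, d-\ell]\) for which \(\hat\theta := \Theta(\cdot - \tau)\) has the same integral over \((c,d)\) as \(\theta\). Its values and derivatives at \(c\) and \(d\) agree with those of \(\theta\), and
    \[
        \int_c^d \bigg( \frac{\hat\theta'}{\hat\theta} \bigg)^2
        = \int_\alpha^\beta \frac{Q(s)}{s^2}\,ds
        > \int_\alpha^\beta \frac{P(s)}{s^2}\,ds
        = \int_c^d \bigg( \frac{\theta'}{\theta} \bigg)^2 .
    \]
    This is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{block}]
    Suppose that neither case of Lemma \ref{replace} occurs. Then \(\{\theta_{m,\mu}' \neq 0\}\) is dense in \(\Omega\), and \(m\) is a single step on each of its components. Each component contributes \(1\) to the total variation of \(m\), so there are finitely many. Their endpoints give a block decomposition, contrary to the hypothesis. Thus Lemma \ref{replace} provides \(\hat m\).

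    Now choose \(t \in (0,1)\) so that \(\tilde m := \hat m + t(1 - \hat m)\) lies in \(\mathcal{M}(\Omega)\). Lemma \ref{comparison} gives \(F_\mu(\tilde m) > F_\mu(\hat m) = F_\mu(m)\), so \(m\) is not optimal.
\end{proof}

\section{Optimal Control of Small Resources}\label{secsmall}

We now turn to Theorem \ref{optimal}. Rescaling \(\Omega\) to unit length replaces \(\mu\) by \(\mu/|\Omega|^2\) and divides the total population by \(|\Omega|\). We may therefore assume throughout this section that
\[
    \Omega = (0,1), \qquad m_0 \leq \frac{\mu}{16}.
\]
Integrals without limits, and the norms \(\|\cdot\|_p\), are taken over \((0,1)\). Put \(h := m_0(1 - m_0)\). For \(m \in \mathcal{M}(\Omega)\) and \(\theta = \theta_{m,\mu}\), define
\[
    g(x) := \int_0^x (m - m_0), \qquad w := -\mu\frac{\theta'}{\theta}, \qquad e := w - g .
\]
All three functions vanish at \(0\) and \(1\). Equation \eqref{equilibrium} and identity \eqref{lou} become
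\begin{equation}\label{riccati}
    w' = m - \rho, \quad \text{where } \rho := \theta - \frac{w^2}{\mu},
\end{equation}
and
\begin{equation}\label{population}
    F_\mu(m) = m_0 + \frac{1}{\mu}\int w^2 .
\end{equation}

First we bound \(w\). The proof uses a weak form of the estimate \(\mu(\theta')^2 \leq \frac23\theta^3\), which lies behind the bound of \cite{BHL16} and also appears in \cite{HL25}.

\begin{lemma}\label{apriori}
    Every \(m \in \mathcal{M}(\Omega)\) satisfies \(\|w\|_\infty \leq m_0\) and \(F_\mu(m) \leq 2m_0\).
\end{lemma}

\begin{proof}
    The function \(\theta^2\rho = \theta^3 - \mu(\theta')^2\) is positive wherever \(\theta' = 0\), including at \(0\) and \(1\). Its derivative is \(\theta(\theta + 2m)\theta'\), so it is monotone on each component of \(\{\theta' \neq 0\}\). Hence \(\rho > 0\) everywhere. By \eqref{riccati}, \(\int \rho = m_0\), and so \(w(x) = \int_0^x m - \int_0^x \rho\) is a difference of two numbers in \([0,m_0]\). Finally, \eqref{population} gives \(F_\mu(m) \leq m_0 + m_0^2/\mu \leq 2m_0\).
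\end{proof}

Next we show that the error \(e\) is a Lipschitz function of \(g\).

\begin{lemma}\label{lipschitz}
    Let \(m, \tilde m \in \mathcal{M}(\Omega)\), and mark the functions associated with \(\tilde m\) by a tilde. Then
    \[
        \|e - \tilde e\|_\infty \leq \frac17\|g - \tilde g\|_1
        \qquad \text{and} \qquad
        \|e\|_\infty \leq \frac17\|g\|_1 .
    \]
\end{lemma}

\begin{proof}
    Put \(V = \|w - \tilde w\|_1\). By Lemma \ref{apriori},
    \begin{equation}\label{squares}
        \frac1\mu\|w^2 - \tilde w^2\|_1 \leq \frac{2m_0}{\mu}V \leq \frac{V}{8}.
    \end{equation}
    We claim that also \(\|\theta - \tilde\theta\|_1 \leq V/8\). If \(\theta - \tilde\theta\) has no zero, its norm equals \(|F_\mu(m) - F_\mu(\tilde m)|\), and the claim follows from \eqref{population} and \eqref{squares}. If it has a zero, integrating \((\log(\theta/\tilde\theta))' = (\tilde w - w)/\mu\) from that point gives \(|\log(\theta/\tilde\theta)| \leq V/\mu\). Since \(|s - t| \leq \frac12(s+t)|\log(s/t)|\) for \(s, t > 0\), we get
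    \[
        \|\theta - \tilde\theta\|_1 \leq \frac{F_\mu(m) + F_\mu(\tilde m)}{2}\cdot\frac{V}{\mu} \leq \frac{2m_0}{\mu}V \leq \frac{V}{8},
    \]
    as claimed.

    It follows that \((e - \tilde e)' = \tilde\rho - \rho\) has \(L^1\) norm at most \(V/4\). Because \(e - \tilde e\) vanishes at both endpoints,
    \[
        \|e - \tilde e\|_\infty \leq \frac{V}{8} \leq \frac18\|g - \tilde g\|_1 + \frac18\|e - \tilde e\|_\infty .
    \]
    This is the first inequality. The second is the case \(\tilde m \equiv m_0\), where \(\tilde\theta \equiv m_0\) and \(\tilde g = \tilde e = 0\).
\end{proof}

The last ingredient bounds the variance of \(g\). It is a periodic variant of Chebyshev's classical inequality \(\int u^2 - (\int u)^2 \leq \|u'\|_\infty^2/12\) (see, e.g., \cite{M05}), and we prove it directly.

\begin{lemma}\label{variance}
    Every \(m \in \mathcal{M}(\Omega)\) satisfies
    \[
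        \int g^2 - \left( \int g \right)^2 \leq \frac{h^2}{12}.
    \]
\end{lemma}

\begin{proof}
    Let \([p,q]\) be the range of \(g\), and put \(r = q - p\). The function \(f(t) = (t-p)(q-t)\) is nonnegative on \([p,q]\), with integral \(r^3/6\). Extend \(g\) with period \(1\), and choose \(x_1 \leq x_2 \leq x_1 + 1\) with \(g(x_1) = p\) and \(g(x_2) = q\). Since \(-m_0 \leq g' \leq 1 - m_0\),
    \[
        \int f(g) \geq \frac{1}{1-m_0}\int_{x_1}^{x_2} f(g)g' - \frac{1}{m_0}\int_{x_2}^{x_1+1} f(g)g' = \frac{r^3}{6h}.
    \]
    The variance of \(g\) is at most its mean square distance from any constant, and
    \[
        \int \left( g - \frac{p+q}{2} \right)^2
        = \frac{r^2}{4} - \int f(g)
        \leq \frac{r^2}{4} - \frac{r^3}{6h}.
    \]
    The last expression equals \(h^2/12 - (h-r)^2(h+2r)/(12h)\), which is at most \(h^2/12\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
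    Let \(m_* = \chi_{(0,m_0)}\), and mark its associated functions by a star. Then \(g_*(x) = \min\{(1-m_0)x, \, m_0(1-x)\}\) is a tent of height \(h\), so \(\int g_* = h/2\) and \(\int g_*^2 = h^2/3\).

    Let \(m \in \mathcal{M}(\Omega)\) be arbitrary. Replacing \(m(x)\) by \(m(1-x)\) preserves \(F_\mu\) and replaces \(g(x)\) by \(-g(1-x)\). We may therefore assume that \(\int g \geq 0\). The bounds \(-m_0 \leq g' \leq 1-m_0\) and \(g(0) = g(1) = 0\) give \(g \leq g_*\). Hence
    \[
        \delta := \|g_* - g\|_1 = \frac h2 - \int g \in \left[ 0, \frac h2 \right],
    \]
    and Lemma \ref{variance} yields the linear loss
    \begin{equation}\label{loss}
        \int (g_*^2 - g^2) \geq \frac{h^2}{3} - \frac{h^2}{12} - \left( \frac h2 - \delta \right)^2 = \delta(h - \delta) \geq \frac{h\delta}{2}.
    \end{equation}
    In particular \(\|g\|_2 \leq \|g_*\|_2 = h/\sqrt3\), so \(S := \|g_*\|_1 + \|g\|_1 \leq 2h/\sqrt3 \leq 6h/5\). By Lemma \ref{lipschitz},
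    \begin{equation}\label{errors}
        \|e_* + e\|_\infty \leq \frac S7, \qquad \|w_* + w\|_1 \leq \frac{8S}{7}, \qquad \|e_* - e\|_\infty \leq \frac\delta7 .
    \end{equation}
    Now integrate the identity
    \[
        w_*^2 - w^2 = (g_*^2 - g^2) + (e_* + e)(g_* - g) + (w_* + w)(e_* - e).
    \]
    Using \eqref{population}, \eqref{loss}, and \eqref{errors}, we obtain
    \begin{equation}\label{final}
        \mu\big( F_\mu(m_*) - F_\mu(m) \big)
        \geq \frac{h\delta}{2} - \frac{S\delta}{7} - \frac{8S\delta}{49}
        \geq \left( \frac12 - \frac{18}{49} \right) h\delta
        \geq \frac{h\delta}{8}.
    \end{equation}
    Thus \(F_\mu(m) < F_\mu(m_*)\) unless \(\delta = 0\), that is, unless \(m = m_*\). Allowing for the reflection, the optimal controls are exactly \(\chi_{(0,m_0)}\) and \(\chi_{(1-m_0,1)}\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHL16}
X. Bai, X. He, and F. Li, \emph{An optimization problem and its application in population dynamics}, Proc. Amer. Math. Soc. \textbf{144} (2016), 2161--2170.

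\bibitem{BGP26}
I. M. Bulai, F. Gladiali, and B. Pellacci, \emph{Optimization of the total tumor population under Gompertz growth}, arXiv:2607.24468 (2026).

\bibitem{CC91}
R. S. Cantrell and C. Cosner, \emph{The effects of spatial heterogeneity in population dynamics}, J. Math. Biol. \textbf{29} (1991), 315--338.

\bibitem{HL25}
J. Heo and Y. Lee, \emph{Optimizing resource distribution in a one-dimensional logistic diffusion model}, arXiv:2511.15428 (2025).

\bibitem{L06}
Y. Lou, \emph{On the effects of migration and spatial heterogeneity on single and multiple species}, J. Differential Equations \textbf{223} (2006), 400--426.

\bibitem{L08}
Y. Lou, \emph{Some challenging mathematical problems in evolution of dispersal and population dynamics}, Tutorials in Mathematical Biosciences IV, Lecture Notes in Math., vol. 1922, Springer, Berlin, 2008, pp. 171--205.

\bibitem{MNP20}
I. Mazari, G. Nadin, and Y. Privat, \emph{Optimal location of resources maximizing the total population size in logistic models}, J. Math. Pures Appl. \textbf{134} (2020), 1--35.

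\bibitem{MNP21}
I. Mazari, G. Nadin, and Y. Privat, \emph{Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate}, arXiv:2105.10169 (2021).

\bibitem{MRB21}
I. Mazari and D. Ruiz-Balet, \emph{A fragmentation phenomenon for a nonenergetic optimal control problem: optimization of the total population size in logistic diffusive models}, SIAM J. Appl. Math. \textbf{81} (2021), 153--172.

\bibitem{M05}
C. Mortici, \emph{A new simple proof for an inequality of Cebyshev type}, An. \c{S}t. Univ. Ovidius Constan\c{t}a \textbf{13} (2005), no.~2, 39--44.

\bibitem{N21}
G. Nadin, \emph{Optimization of the \(L^1\) norm of the solution of a Fisher-KPP equation in the small diffusivity regime}, arXiv:2112.02876 (2021).

\end{thebibliography}

\end{document}
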